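# Multiplicative bias correction for arbitrary linear and log-linear discrete models

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplicative bias correction (MBC) aims to square the order of the bias of an estimator without losing nonnegativity or stability. We prove finite sample results of this kind with no regularity condition and no lower bound on the probabilities. In every linear model of dimension $D$ on a finite set $\mathbb T$, an MBC estimator has $\ell_1$ bias and squared Hellinger risk $O(D/n)$. In every log-linear model on $\mathbb T$, the bias can be brought below any $\gamma\le 1/n$ with risk $O\big((D/n)\log\{(1+\log|\mathbb T|)/\gamma\}\big)$, although exact unbiasedness can force a constant risk. All constants are universal. We deduce that, for $1/n\le\varepsilon\le1$, one can generate $m$ synthetic observations under $\varepsilon$-differential privacy with joint total variation error $O(mD/(n\varepsilon))$ in linear models and $O(mD\log(n\varepsilon|\mathbb T|)/(n\varepsilon))$ in log-linear models. The first rate is optimal in the worst case over models. So is the second when $D\ge4$ and $|\mathbb T|\ge(n\varepsilon)^2$. Computational efficiency is not claimed.

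**Keywords** Differential privacy · Discrete data · Hellinger risk · Log-linear model · Multiplicative bias correction · Synthetic data

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a probability mass function (pmf) $f$ on a discrete set $\mathbb T$. The cell frequencies are unbiased, but very unstable when the table is sparse. Discrete kernels gain stability at the price of bias; see Aitchison and Aitken (1976) and Kokonendji and Senga Kiessé (2011). Harfouche et al. (2018) adapted the corrections of Terrell and Scott (1980) and Jones et al. (1995) to these kernels. Their aim was to turn a bias $O(h)$ into $O(h^2)$ while keeping nonnegativity and the order of the variance.

Such expansions hold for fixed $f$ as the bandwidth $h$ tends to zero, so they say little about sparse tables. The underlying question can be put without a bandwidth. An estimator with Hellinger error $r$ always has bias $O(r)$. *Is there an estimator, itself a pmf, whose error is still about $r$ and whose bias is $O(r^2)$, uniformly over the model?* We show that there is one, with $r^2=D/n$, in every linear model of dimension $D$ and, up to a logarithm, in every log-linear model. For general models the answer is negative.

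Earlier work treats the two requirements separately, or under regularity conditions. Baraud and Birgé (2018) obtain squared Hellinger risk of order $(D/n)\log n$ in very general models, with no separate control of the bias. Firth (1993) removes the leading bias term in a fixed regular model. Efron and Tibshirani (1996) correct a pilot by a log-linear factor fitted by maximum likelihood, but Remark 1 shows that such a fit can have bias of order $n^{-1/2}$. For bounded integer-valued sufficient statistics, Rao–Blackwellization gives an unbiased estimator whose risk can be bounded by the entropy argument of Csiszár (1984). For general statistics this method fails (Theorem 3).

The question also has an operational meaning, because a synthetic observation drawn from $\hat f$ has law $\mathbb E\hat f$. Raskhodnikova et al. (2021) showed that one private draw from an arbitrary pmf on $D$ cells, with error $\alpha$, requires $\Theta(D/(\alpha\varepsilon))$ observations. Product and Gaussian distributions have been treated by methods specific to them; see also Ghazi et al. (2023) and Zare Moayedi et al. (2026). For $m$ independent draws on $D$ cells, Cheu and Nayak (2024) proved an upper bound $m^2D/(\alpha\varepsilon)$ under pure privacy and a lower bound $\Omega(\sqrt m\,D/(\alpha\varepsilon))$. They asked for the sample complexity when the draws may be dependent. We show that it is $\Theta(mD/(\alpha\varepsilon))$, and that the upper bound holds in every linear model and, with an additional logarithmic factor, in every log-linear model.

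Section 2 defines the models and criteria. Section 3 presents the estimators, their properties and their limits. Section 4 deals with synthetic data, and Sect. 5 concludes. The theorems are proved in the Appendix.

## 2 Discrete models and criteria

For nonnegative functions $p,q$ on $\mathbb T$, put $H^2(p,q)=\sum_x\{\sqrt{p(x)}-\sqrt{q(x)}\}^2$. An *estimator* always takes its values among the pmfs on $\mathbb T$, but it need not belong to the model. Its bias and risk are

$$
B(\hat f,f)=\|\mathbb E_f\hat f-f\|_1,\qquad R(\hat f,f)=\mathbb E_fH^2(\hat f,f).
$$

We allow auxiliary randomization. Averaging it out preserves $B$ and does not increase $R$, since $H^2$ is convex. The letters $C,c$ denote positive universal constants, and $|\mathbb T|\ge2$.

We use the standard inequalities $H^2(p,q)\le\|p-q\|_1$ and, for pmfs,

$$
\|p-q\|_1\le2H(p,q),\quad H^2(p,q)\le \mathrm{KL}(p\|q),\quad \|p-q\|_1^2\le2\,\mathrm{KL}(p\|q),
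$$

together with $H^2(p^{\otimes m},q^{\otimes m})\le mH^2(p,q)$. If all one-dimensional marginals of a pmf $Q$ on $\mathbb T^k$ equal $q$, then

$$
k\,\mathrm{KL}(q\|p)\le \mathrm{KL}(Q\|p^{\otimes k}).\tag{1}
$$

Let $V$ be a vector space of real functions on $\mathbb T$, of dimension $D\ge1$. For finite $\mathbb T$ we consider two models.

- The **linear model** $\mathcal M_{\rm lin}(V)$ consists of all pmfs in $V$, and is assumed nonempty. Examples are splines and mixtures of $D$ given discrete kernels.
- When $V$ contains the constants, the **log-linear model** $\mathcal M_{\log}(V)$ is the closure of the set of pmfs with $\log f\in V$. Taking the closure admits zero cells. An offset can be included by adding one dimension.

For the model of all pmfs on $D\ge2$ cells, the minimax risk has order $\min(1,D/n)$; see, e.g., Han et al. (2015) for the corresponding $\ell_1$ lower bound. This is our benchmark.

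**Remark 1** Maximum likelihood can have bias of order $n^{-1/2}$ even when $D=2$. Let $|\mathbb T|=n$ be odd and let $f$ be uniform. Let $\varphi$ equal $\sqrt n$ at one point and $\pm1$ on two equal halves of the rest. For the maximum likelihood fit $\hat f\propto e^{\hat\theta\varphi}$, put

$$
a_n=\sqrt n\{\hat f(\varphi=1)-\hat f(\varphi=-1)\},\qquad b_n=n\hat f(\varphi=\sqrt n)-1.
$$

The likelihood equation gives $a_n+b_n=n^{-1/2}\sum_i\{\varphi(X_i)-\mathbb E\varphi(X_i)\}$. This sum has variance at most 2. It converges in law to $G+P-1$, where $G$ is standard normal and $P$ is an independent Poisson(1) variable. Since $a_nb_n\ge0$, both terms are uniformly integrable.

Writing $\hat\theta=u/\sqrt n$ shows that $(a_n,b_n)\to(U,e^U-1)$ in law, where $U+e^U-1=G+P-1$. Hence $2\mathbb EU<\mathbb E(U+e^U-1)=0$, and $B(\hat f,f)\ge|\mathbb Ea_n|/\sqrt n\ge c/\sqrt n$ for large $n$.

## 3 MBC for linear and log-linear models

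Both estimators use $2n$ observations, divided into a preliminary sample $X_1^\circ,\dots,X_n^\circ$ and a main sample $X_1,\dots,X_n$.

### 3.1 Estimators

**Log-linear correction.** Fix a positive pilot pmf $g$, for instance the uniform one. Put

$$
\|v\|_\circ^2=\sum_{i=1}^n v(X_i^\circ)^2,\qquad A=\{x\in\mathbb T:\ |v(x)|\le\|v\|_\circ\text{ for all }v\in V\}.
$$

Choose a maximal system in $V$ that is orthonormal for this seminorm. Complete it with zero functions to a map $\psi:\mathbb T\to\mathbb R^D$.

Let $K_h$ be the $N(0,h^2I_D)$ density, let $k$ be the number of $X_i$ in $A$, and let $\xi\sim N(0,I_D)$ be independent of the data. Set

$$
Z=\sum_{i:X_i\in A}\psi(X_i)+h\xi,\qquad
\kappa_j(z)=\sum_{y\in A^j}g(y_1)\cdots g(y_j)\,K_h\Big(z-\sum_{l=1}^j\psi(y_l)\Big),
$$

with $\kappa_0=K_h$. The estimator is

$$
\tilde f_{\log}(x)=
\begin{cases}
g(x)\,\dfrac kn\,\dfrac{\kappa_{k-1}(Z-\psi(x))}{\kappa_k(Z)},&x\in A,\\[3mm]
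\dfrac1n\#\{i:X_i=x\},&x\notin A.
\end{cases}\tag{2}
$$

The first line is read as zero when $k=0$. The estimator sums to one, because $\sum_{x\in A}g(x)\kappa_{k-1}(z-\psi(x))=\kappa_k(z)$.

On $A$, the pilot is multiplied by a ratio of two kernel smooths, with the kernel acting on the sufficient statistic. Conditioning on approximately sufficient statistics appears, under regularity conditions, in Hayashi and Tan (2018) and Barber and Janson (2022). Here the data-dependent choice of $A$ and $\psi$ removes the need for such conditions.

**Linear correction.** Let $\hat g$ be the pilot of Lemma 1(ii) in the Appendix, computed from the preliminary sample with $\varepsilon=1$. Let the coordinates of $\phi:\mathbb T\to\mathbb R^D$ be a basis of $V$. For $w>0$, put $\Gamma(w)=\sum_x\phi(x)\phi(x)^\top/w(x)$. In the spirit of Kiefer and Wolfowitz (1960), choose $w$ to minimize

$$
\log\det\Gamma(w)+n\sum_xw(x)\qquad\text{subject to}\quad w\ge\hat g+\frac1{n|\mathbb T|}.\tag{3}
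$$

With $\Lambda(x,y)=\phi(x)^\top\Gamma(w)^{-1}\phi(y)$, define

$$
f^*(x)=w(x)\left\{\frac1n\sum_{i=1}^n\frac{\Lambda(x,X_i)/w(x)}{w(X_i)}\right\}.
$$

This has the form proposed by Jones et al. (1995), with pilot $w$ and a signed kernel adapted to it. We normalize in two steps:

$$
\bar f=f^*+\Big(1-\sum_xf^*(x)\Big)\frac{w}{\sum_xw(x)},\qquad
\tilde f_{\rm lin}=\frac{\bar f_+}{\sum_x\bar f_+(x)}.\tag{4}
$$

### 3.2 Finite sample properties

The first theorem allows an infinite support and an approximate model.

**Theorem 1** *Let $\mathbb T$ be finite or countable. Suppose that $\log(f/g)=v+r$, with $v\in V$ and $\sup|r|\le\omega$, and put $\sigma^2=\sum_xf(x)v(x)^2$. For all $n\ge1$ and $h>0$:*

*(i) the bias of* (2) *satisfies*
$$
B(\tilde f_{\log},f)\le2h\sigma+2\omega;
$$

*(ii) its risk satisfies*
$$
R(\tilde f_{\log},f)\le\frac Dn\left\{7+\log\Big(1+\frac n{Dh^2}\Big)\right\}+4h^2\sigma^2+4\omega^2.
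$$

**Theorem 2** *Let $\mathbb T$ be finite. For all $V$, $n\ge1$ and $f\in\mathcal M_{\rm lin}(V)$, the estimator* (4) *satisfies*

$$
B(\tilde f_{\rm lin},f)+R(\tilde f_{\rm lin},f)\le C\,\frac Dn.
$$

### 3.3 Choice of smoothing parameter

Decreasing $h$ in Theorem 1 reduces the bias bound linearly and increases the risk bound only logarithmically. A deterministic bandwidth therefore suffices.

**Corollary 1** *Let $\mathbb T$ be finite, let $g$ be uniform and let $0<\gamma\le1/n$. Take $h=\gamma/\{2(1+\log|\mathbb T|)\}$. For all $f\in\mathcal M_{\log}(V)$,*

$$
B(\tilde f_{\log},f)\le\gamma,\qquad R(\tilde f_{\log},f)\le C\,\frac Dn\log\frac{1+\log|\mathbb T|}{\gamma}.
$$

*Proof* If $\log f\in V$, take $v=\log(f/g)$ and $\omega=0$. We have $v\le\log|\mathbb T|$, and $fv^2\le4e^{-2}g$ wherever $v<0$. Thus $\sigma\le1+\log|\mathbb T|$, and Theorem 1 gives the bounds. They extend to the closure because $B$ and $R$ are continuous in $f$. □

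### 3.4 Limits of bias correction

Neither the small residual bias nor the structure of the model can be dispensed with.

**Theorem 3** *Consider estimators based on $n$ observations.*

*(i) Let $4n\le|\mathbb T|<\infty$ and $V=\operatorname{span}\{1,\varphi\}$, where the numbers $\varphi(x)$, $x\in\mathbb T$, are linearly independent over $\mathbb Q$. Every estimator that is exactly unbiased on $\mathcal M_{\log}(V)$ has risk at least 1 at the uniform pmf.*

*(ii) Let $M$ be an integer with $256n^2\le M\le e^{2n}$, and put $\rho^2=(\log M)/(2n)$. There is a family of $M$ pmfs on which some estimator has maximal risk at most $\rho^2$, whereas every estimator has $\max_f(B+R)\ge\rho/4$.*

By (ii), the dimension in our upper bounds cannot be replaced by the logarithm of the size of the model, although the latter controls the risk alone.

## 4 Application to synthetic data

A *generator* is a randomized map from $\mathbb T^n$ to $\mathbb T^m$. It is $(\varepsilon,\delta)$-private if

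$$
\Pr(Y\in E\mid x)\le e^\varepsilon\Pr(Y\in E\mid x')+\delta
$$

for all events $E$ and all samples $x,x'$ that differ in one record (Dwork et al. 2006). For $\delta=0$ we say $\varepsilon$-private. The simplest example is a draw from the Aitchison–Aitken estimator, which applies randomized response to a randomly chosen record.

For a model $\mathcal M$, define

$$
\alpha(\mathcal M)=\inf\ \sup_{f\in\mathcal M}\ \tfrac12\big\|\mathrm{law}_f(Y_1,\dots,Y_m)-f^{\otimes m}\big\|_1,
$$

where the infimum is over $\varepsilon$-private generators. The law includes the randomness of the sample, and the $Y_j$ need not be exactly independent.

**Theorem 4** *Let $\mathbb T$ be finite, $m\ge1$ and $1/n\le\varepsilon\le1$.*

*(i) For every linear model, $\alpha(\mathcal M_{\rm lin}(V))\le CmD/(n\varepsilon)$.*

*(ii) Suppose that $\mathcal M\subset\mathcal M_{\log}(V)$ is covered by $N$ Hellinger balls of radius $(n\varepsilon)^{-1/2}$ centred at pmfs. Then*
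$$
\alpha(\mathcal M)\le\frac{Cm}{n\varepsilon}\Big[\log N+D\log\{n\varepsilon(1+\log|\mathbb T|)\}\Big].
$$

*(iii) For every log-linear model, $\alpha(\mathcal M_{\log}(V))\le CmD\log(n\varepsilon|\mathbb T|)/(n\varepsilon)$.*

**Theorem 5** *Let $m\ge1$ and $0<\varepsilon\le1$.*

*(i) For the model of all pmfs on $D\ge2$ cells, $\alpha\ge c\min\{1,mD/(n\varepsilon)\}$. The same bound holds for $(\varepsilon,\delta)$-private generators when $\delta\le1/(12n)$.*

*(ii) If $4\le D\le|\mathbb T|<\infty$, some log-linear model of dimension at most $D$ has*
$$
\alpha\ge c\min\left\{1,\frac{mD\log(e|\mathbb T|/D)}{n\varepsilon}\right\}.
$$

Thus Theorem 4(i) is sharp in the worst case. Theorem 4(iii) is sharp, including its logarithm, when $D\ge4$ and $|\mathbb T|\ge(n\varepsilon)^2$.

**Remark 2** Consider an Ising model on a known graph with $d$ vertices and $s$ edges, whose coefficients are bounded by $b\ge1$. Here $D=1+d+s$, and a grid on the coefficients gives $\log N\le CD\log(bDn\varepsilon)$. Theorem 4(ii) yields the error $O\{mD\log(bDn\varepsilon)/(n\varepsilon)\}$, with no high-temperature or mixing assumption.

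## 5 Conclusion

In every finite linear model, multiplicative correction makes the bias as small as the benchmark squared error $D/n$. In every finite log-linear model it does better, at a logarithmic cost in risk. These properties yield private generators whose error decreases like $1/n$, up to logarithms.

The lower bounds concern the worst model of a given dimension, and particular models may be easier. We have not shown that the logarithm in Corollary 1 is necessary. The sums in (2) and the pilot of Lemma 1 may also be expensive to compute, and efficient versions remain to be found.

## Appendix

### Proof of Theorem 1

**The set $A$.** Among $n+1$ points $x_i$, call the index $j$ exceptional if $v(x_j)^2>\sum_{i\ne j}v(x_i)^2$ for some $v\in V$. Consider the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(v(x_i))_i:v\in V\}$. Its diagonal entry at an exceptional index exceeds $1/2$, and its trace is at most $D$. So there are at most $2D$ exceptional indices, and exchangeability gives

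$$
\mathbb Ef(A^c)\le2D/(n+1).\tag{5}
$$

Functions with $\|\cdot\|_\circ=0$ vanish on $A$. Hence the function $v$ of the theorem equals $\langle b,\psi\rangle$ on $A$, for a vector $b$ with $|b|=\|v\|_\circ$. In particular $\mathbb E|b|^2=n\sigma^2$. The definition of $A$ also gives $|\psi(x)|\le1$ on $A$.

**An entropy bound.** Condition on the preliminary sample and on the set $\{i:X_i\in A\}$, and suppose that $k\ge1$. The observations in $A$ are then independent with pmf $f_A=f(\cdot\mid A)$. For $y\in A^k$, put $S(y)=\sum_l\psi(y_l)$. The joint density of these observations and $Z$ is

$$
P(y,z)=f_A^{\otimes k}(y)K_h(z-S(y)).
$$

Let $p(z)$ be its marginal, and define

$$
Q(y\mid z)=\frac{g^{\otimes k}(y)K_h(z-S(y))}{\kappa_k(z)},\qquad Q(y,z)=p(z)Q(y\mid z).
$$

Let $\hat\pi$ be the common one-dimensional marginal of $Q(\cdot\mid Z)$. By (2), $\tilde f_{\log}=(k/n)\hat\pi$ on $A$.

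Put $L(y,z)=\langle b,z-S(y)\rangle-\sum_lr(y_l)$. Since $g=fe^{-v-r}$,

$$
Q(y\mid z)=P(y\mid z)\,\frac{e^{L(y,z)}}{\mathbb E_P(e^L\mid z)}.
$$

The function $L-\langle b,z\rangle$ is bounded, so $J=\mathrm{KL}(Q\|P)$ is finite. Jensen's inequality gives $J\le\mathbb E_QL-\mathbb E_PL$. The variational inequality for relative entropy gives

$$
2(\mathbb E_QL-\mathbb E_PL)\le J+\log\mathbb E_Pe^{2(L-\mathbb E_PL)}.
$$

Under $P$, the variable $L$ is the sum of $h\langle b,\xi\rangle$ and $k$ terms bounded by $\omega$, all independent. Combining the two inequalities and using Hoeffding's lemma, we obtain

$$
J\le\log\mathbb E_Pe^{2(L-\mathbb E_PL)}\le2h^2|b|^2+2k\omega^2.\tag{6}
$$

**Bias.** Write $\mathbb E'$ for the expectation under the present conditioning. Under $Q$, each $y_l$ has law $\mathbb E'\hat\pi$. Marginalizing out $z$ and applying (1) gives $k\,\mathrm{KL}(\mathbb E'\hat\pi\|f_A)\le J$. By Pinsker's inequality and (6),

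$$
\frac kn\|\mathbb E'\hat\pi-f_A\|_1\le\frac{\sqrt{2kJ}}n\le\frac{2h|b|}{\sqrt n}+2\omega.
$$

If $\hat\pi$ were replaced by $f_A$, the estimator would have expectation exactly $f$. Taking expectations and using $\mathbb E|b|\le\sigma\sqrt n$ proves (i).

**Risk.** We have $P(y\mid z)/f_A^{\otimes k}(y)=K_h(z-S(y))/p(z)$. Applying (1) for each $z$ gives

$$
k\,\mathbb E'\mathrm{KL}(\hat\pi\|f_A)
\le J+\mathbb E_Q\log\frac{K_h(z-S(y))}{p(z)}
\le J+\log K_h(0)-\int p\log p.
$$

The covariance matrix of $Z$ has trace at most $k+Dh^2$. The Gaussian law maximizes entropy under this constraint, so

$$
k\,\mathbb E'H^2(\hat\pi,f_A)\le J+\frac D2\left\{1+\log\Big(1+\frac n{Dh^2}\Big)\right\}.\tag{7}
$$

Splitting the sum over $A$ and $A^c$ gives

$$
H^2(\tilde f_{\log},f)\le\frac{2k}nH^2(\hat\pi,f_A)+2\Big(\sqrt{k/n}-\sqrt{f(A)}\Big)^2+\frac{n-k}n+f(A^c),
$$

where the first term is absent if $k=0$. Given the preliminary sample, $k$ is binomial with parameters $n$ and $f(A)$. The second term is at most $2\{k/n-f(A)\}^2/f(A)$, so its mean is at most $2/n$. By (5), the last two terms have total mean at most $4D/n$. Bounding the first term by (6) and (7) proves (ii). □

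### A pilot estimator

The next lemma combines bounded robust tests (Baraud and Birgé 2018; Suresh 2021) with the exponential mechanism of McSherry and Talwar (2007). See Bun et al. (2019) for the analogous approach in total variation.

**Lemma 1** *Let $\mathbb T$ be finite and $0<\varepsilon\le1$.*

*(i) For every finite set $\mathcal S$ of pmfs, there is an $\varepsilon$-private estimator $\hat g\in\mathcal S$, based on $n$ observations, with the following property. If $g_*\in\mathcal S$ and $H(f,g_*)\le\eta$, then*
$$
R(\hat g,f)\le C\eta^2+\frac C{n\varepsilon}\log\sum_{g\in\mathcal S}e^{-n\varepsilon H^2(g,g_*)/256}.
$$

*(ii) For a suitable $\mathcal S$, we have $R(\hat g,f)\le CD/(n\varepsilon)$ for all $f\in\mathcal M_{\rm lin}(V)$.*

*Proof* (i) With the convention $0/0=0$, put

$$
s(g)=\max_{g'\in\mathcal S}\sum_{i=1}^n\frac{g'-g}{g'+g}(X_i),\qquad\lambda=\varepsilon/16.
$$

Select $g$ with probability proportional to $e^{-\lambda s(g)}$. Changing one record changes each score by at most 2, so the selection is $4\lambda$-private, hence $\varepsilon$-private.

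Let $t_g=(g_*-g)/(g_*+g)$ and $\Delta_g=\sum(g_*-g)^2/(g_*+g)\ge H^2(g,g_*)$. Then $\sum g_*t_g=\Delta_g/2$ and $\sum g_*t_g^2\le\Delta_g$. Since $|t_g|\le1$, we also have $(\sum ft_g^2)^{1/2}\le\sqrt{\Delta_g}+\eta$. Factorizing $f-g_*$ as a difference of squares and using the Cauchy–Schwarz inequality, we get

$$
\sum ft_g\ge\Delta_g/2-\eta(2\sqrt{\Delta_g}+\eta)\ge\Delta_g/4-5\eta^2.
$$

Put $T_g=\sum_it_g(X_i)$. The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ yields

$$
\mathbb Ee^{-\lambda T_g}\le\exp\{n\lambda(6\eta^2-\Delta_g/8)\}.
$$

Let $W=\sum_g\exp(-\lambda T_g+n\lambda\Delta_g/16)$. We have $s(g)\ge T_g$ and $e^{\lambda s(g_*)}=\max_ge^{-\lambda T_g}\le W$. The probability of selecting $g$ is therefore at most $We^{-\lambda T_g}$, and so $\mathbb E(e^{n\lambda\Delta_{\hat g}/16}\mid X)\le W^2$. Two applications of Jensen's inequality give

$$
\frac{n\lambda}{16}\mathbb E\Delta_{\hat g}\le2\log\mathbb EW\le12n\lambda\eta^2+2\log\sum_ge^{-n\lambda\Delta_g/16}.
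$$

It remains to use $H^2(f,\hat g)\le2\eta^2+2\Delta_{\hat g}$.

(ii) Put $\eta^2=256D/(n\varepsilon)$. Let $\mathcal S$ be a maximal subset of the model whose Hellinger distances all exceed $\eta$. Every $f$ in the model is then within $\eta$ of some $g_*\in\mathcal S$.

Write $\mathcal B(g,a)$ for closed Hellinger balls within the model, and measure volumes in its affine hull. For an integer $j\ge1$ and $g\in\mathcal S\cap\mathcal B(g_*,j\eta)$,

$$
\mathcal B(g,\eta/3)\subset\mathcal B(g_*,(j+1)\eta)\subset\mathcal B(g,3j\eta).
$$

By convexity of the model and of $H^2$, the homothety with centre $g$ and ratio $(9j)^{-2}$ maps the last ball into the first. The small balls are disjoint, so there are at most $(9j)^{2D}$ such points $g$. The sum in (i) is thus at most

$$
\sum_{j\ge1}(9j)^{2D}e^{-D(j-1)^2}\le\Big(\sum_{j\ge1}81j^2e^{-(j-1)^2}\Big)^D\le C^D.\qquad\square
$$

### Proof of Theorem 2

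**The modified pilot.** Since $\Gamma(w)\succeq\Gamma(1)/\max w$, the objective in (3) tends to infinity with $\max w$. Hence a minimizer exists. There the derivative in $w(x)$, namely $n-\Lambda(x,x)/w(x)^2$, is nonnegative, and it vanishes wherever the constraint is slack. At such points $w(x)=\Lambda(x,x)/\{nw(x)\}$. Since $\sum_x\Lambda(x,x)/w(x)=D$, we obtain

$$
\Lambda(x,x)\le nw(x)^2\ \text{ for all }x,\qquad\|w-\hat g\|_1\le(D+1)/n.\tag{8}
$$

With Lemma 1(ii), this gives $\mathbb EH^2(f,w)\le CD/n$.

**Variance.** Condition on $w$, and write $\|u\|_w^2=\sum u^2/w$. The function $\Lambda$ is the reproducing kernel of $V$ for this norm. Therefore $\mathbb E(f^*\mid w)=f$ and $\|\Lambda(\cdot,y)\|_w^2=\Lambda(y,y)$. Using $f\le2w+2(\sqrt f-\sqrt w)^2$ and (8), we find

$$
\mathbb E(\|f^*-f\|_w^2\mid w)\le\frac1n\sum_yf(y)\frac{\Lambda(y,y)}{w(y)^2}\le\frac{2D}n+2H^2(f,w).
$$

The error $u=\bar f-f$ is the orthogonal projection of $f^*-f$ onto the orthogonal complement of $w$. Hence $\mathbb E\bar f=f$, $\sum\bar f=1$ and $\mathbb E\|u\|_w^2\le CD/n$.

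**Normalization.** We claim that, at each point,

$$
\max\Big\{\bar f_-,\ \big(\sqrt{\bar f_+}-\sqrt f\big)^2\Big\}\le4u^2/w+(\sqrt f-\sqrt w)^2.\tag{9}
$$

If $f\ge w/4$, both quantities on the left are at most $u^2/f\le4u^2/w$. If $f<w/4$, both are at most $|u|\le u^2/w+w/4$, and $w/4\le(\sqrt w-\sqrt f)^2$. This proves (9).

Put $a=\sum\bar f_-$. By (9), both $\mathbb Ea$ and $\mathbb EH^2(\bar f_+,f)$ are at most $CD/n$. Since $\sum\bar f_+=1+a$, we have $\|\tilde f_{\rm lin}-\bar f_+\|_1=a$. It follows that $B\le2\mathbb Ea$ and $R\le2\mathbb Ea+2\mathbb EH^2(\bar f_+,f)$. □

### Proof of Theorem 3

(i) Let $\mu(\nu)$ be the conditional mean of the estimator given the vector $\nu$ of cell counts. It does not depend on $f$. Unbiasedness at every $f\propto e^{\theta\varphi}$ gives

$$
\sum_\nu\binom n\nu\{\mu(\nu)-\nu/n\}e^{\theta\langle\nu,\varphi\rangle}=0\qquad\text{for all }\theta\in\mathbb R.
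$$

The exponents $\langle\nu,\varphi\rangle$ are distinct, so $\mu(\nu)=\nu/n$. By convexity, the risk is at least that of $\nu/n$. This vector has at most $n$ nonzero entries, so its squared Hellinger distance to the uniform pmf is at least $2-2\sqrt{n/|\mathbb T|}\ge1$.

(ii) Let $u$ be uniform on $\{-1,1\}^M$, and let $f_j(y)=u(y)(1+\rho y_j)$ for $1\le j\le M$. The constant estimator $u$ has risk at most $\rho^2$.

Take any estimator $\hat f$, and let $\tau$ be its maximal value of $B+R$. Put $f'=\min(\hat f,4u)$ and $\mu_j=\sum_yf'(y)y_j$. Bessel's inequality gives $\sum_j\mu_j^2\le\sum f'^2/u\le4$. We have $f_j\le2u$, and $(a-2b)_+\le2(\sqrt a-\sqrt b)^2$ for $a,b\ge0$. Hence $\|\hat f-f'\|_1\le2H^2(\hat f,f_j)$, and

$$
\rho=\sum_yf_j(y)y_j\le\mathbb E_{f_j}\mu_j+2\tau.
$$

The likelihood ratio of $f_j^{\otimes n}$ to $u^{\otimes n}$ has second moment $(1+\rho^2)^n\le\sqrt M$. By the Cauchy–Schwarz inequality,

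$$
\frac1M\sum_j\mathbb E_{f_j}\mu_j\le M^{1/4}\Big(\frac1M\mathbb E_u\sum_j\mu_j^2\Big)^{1/2}\le2M^{-1/4}\le\frac\rho2.
$$

Thus $\tau\ge\rho/4$. □

### Proof of Theorem 4

We first show that small bias and small risk together pass to tensor powers.

**Lemma 2** *On a finite set, every estimator satisfies*
$$
\|\mathbb E\hat f^{\otimes m}-f^{\otimes m}\|_1\le m\{B(\hat f,f)+5R(\hat f,f)\}.
$$

*Proof* It suffices to prove that, for any pmf $p$ and $\eta=H^2(p,f)$,

$$
\Big\|p^{\otimes m}-f^{\otimes m}-\sum_{j=1}^mf^{\otimes(j-1)}\otimes(p-f)\otimes f^{\otimes(m-j)}\Big\|_1\le5m\eta.\tag{10}
$$

By continuity we may assume $f>0$. For independent $Y_j\sim f$, put $b_j=\sqrt{p(Y_j)/f(Y_j)}-1$ and $A_j=\prod_{i\le j}(1+b_i)$. Then

$$
\mathbb Eb_j^2=\eta,\qquad\mathbb Eb_j=-\eta/2,\qquad\mathbb E(A_j-1)^2\le\min(2,j\eta).
$$

The left side of (10) equals $\mathbb E|2U+(A_m-1)^2-\sum_jb_j^2|$, where $U=\sum_jb_j(A_{j-1}-1)$.

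Replacing each factor $b_j$ in $U$ by $b_j+\eta/2$ gives a martingale with second moment at most $m^2\eta^2/2$. The replacement changes $U$ by at most $m\eta/\sqrt2$ in $L^1$. So $\mathbb E|U|\le\sqrt2m\eta$, and the left side of (10) is at most $(2\sqrt2+2)m\eta$. □

**The generator.** We clip to a band around a reference law, as in Husain et al. (2018), and then subsample, as in Kasiviswanathan et al. (2011). The theorem is trivial for $n\varepsilon<60$, so suppose that $s=\lfloor n\varepsilon/60\rfloor\ge1$.

Compute an $\varepsilon$-private pilot $\hat g$ from the first $\lfloor n/2\rfloor$ records, and put $G=\hat g^{\otimes m}$. For each ordered subsample of $2s$ of the remaining records:

1. compute the estimator $\tilde f$ of Theorem 2, or that of Corollary 1 with $\gamma=1/s$, with its randomization averaged out;
2. clip $\tilde f^{\otimes m}$ pointwise to $[G/2,2G]$;
3. normalize the result to a pmf $Q$, so that $G/4\le Q\le4G$.

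Draw $(Y_1,\dots,Y_m)$ from the average $\bar Q$ of these pmfs.

**Privacy.** A record in the first part affects the output only through $\hat g$. A record in the second part belongs to a fraction at most $4s/n$ of the subsamples. For fixed $\hat g$, replacing it changes $\bar Q$ pointwise by at most

$$
\frac{4s}n\cdot\frac{15}4G\le\frac{60s}n\bar Q\le\varepsilon\bar Q.
$$

The generator is therefore $\varepsilon$-private.

**Accuracy.** Clipping a number $a\ge0$ to $[b/2,2b]$ moves it by at most $2(\sqrt a-\sqrt b)^2$. Normalizing at most doubles the $\ell_1$ error. Hence

$$
\|Q-\tilde f^{\otimes m}\|_1\le4H^2(\tilde f^{\otimes m},G)\le8m\{H^2(\tilde f,f)+H^2(\hat g,f)\}.
$$

Each subsample is an independent sample from $f$, so Lemma 2 gives

$$
\|\mathbb E\bar Q-f^{\otimes m}\|_1\le m\{B(\tilde f,f)+13R(\tilde f,f)+8R(\hat g,f)\}.\tag{11}
$$

Part (i) follows from (11), Theorem 2 and Lemma 1(ii). Part (ii) follows from (11), Corollary 1 and Lemma 1(i), taking for $\mathcal S$ the centres of the covering.

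**Covering the log-linear model.** Let $t=1/(3n\varepsilon)$ and $J=\lceil t^{-1}\log(|\mathbb T|/t)\rceil$. To each pmf $p$ with $\log p\in V$, associate the set

$$
\{(x,j)\in\mathbb T\times\{1,\dots,J\}:\ \log p(x)+jt>0\}.
$$

These are positivity sets of functions in a vector space of dimension at most $D+1$. Their VC dimension is therefore at most $D+1$ (Dudley 1978), and by Sauer's lemma there are at most $(|\mathbb T|J+1)^{D+1}$ of them.

Suppose that $p$ and $p'$ give the same set. At each $x$, either both are at most $t/|\mathbb T|$, or they agree within a factor $e^t$. Thus $H^2(p,p')\le\|p-p'\|_1\le3t$. One representative per set therefore covers the model and its closure, with $\log N\le CD\log(n\varepsilon|\mathbb T|)$. Part (iii) now follows from (ii). □

### Proof of Theorem 5

We use the observation of Raskhodnikova et al. (2021) that a private generator has difficulty staying inside an unknown support. Suppose that $\mathbb T$ contains a point $0$ and points $(k,j)$ for $1\le k\le K$ and $1\le j\le M$. Put

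$$
q=\min\left\{\frac{\log(eM)}{2n\varepsilon},\frac1{2mK}\right\}.
$$

For $z\in\{0,\dots,M\}^K$, let $|z|$ be the number of nonzero coordinates. Let $f_z$ be the pmf obtained by normalizing weight 1 at $0$ and weight $q$ at each $(k,z_k)$ with $z_k\ne0$. Suppose that a generator has error at most $\alpha$ at every $f_z$, and let $P_z$ be its output law. We treat together the case $\delta=0$ and the case $M=1$, $\delta\le1/(12n)$.

**Effect of one coordinate.** Let $z_k=0$, and obtain $z'$ by setting $z_k=j\ge1$. A sample from $f_{z'}$ is obtained from a sample from $f_z$ by overwriting each record with $(k,j)$, independently and with probability at most $q$. The overwritten positions are independent of the original sample, and their number $I$ satisfies

$$
\mathbb Ee^{\varepsilon I}\le\exp\{nq(e^\varepsilon-1)\}\le eM.
$$

Iterating the privacy inequality gives, for every event $E$,

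$$
P_{z'}(E)\le\mathbb Ee^{\varepsilon I}\,P_z(E)+\delta\,\frac{\mathbb Ee^{\varepsilon I}-1}{e^\varepsilon-1}\le eM\,P_z(E)+2nq\delta.\tag{12}
$$

For the last term we used that $nq(e^\varepsilon-1)\le1$ when $M=1$.

**Averaging.** Let $E_{kj}$ be the event that exactly one output differs from $0$ and that it equals $(k,j)$. These events are disjoint. Choose the $z_k$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,M\}$. By (12),

$$
\mathbb E_z\sum_{k:z_k\ne0}P_z(E_{kz_k})\le e\,\mathbb E_z\sum_{k:z_k=0}\sum_jP_z(E_{kj})+Knq\delta\le e\alpha+Knq\delta.
$$

The second inequality holds because the events in the double sum have probability zero under $f_z^{\otimes m}$.

Put $a=q|z|/(1+q|z|)$, so that $2q|z|/3\le a\le1/(2m)$. By accuracy, the left side above is at least

$$
\mathbb E_z\{ma(1-a)^{m-1}\}-\alpha\ge mKq/6-\alpha.
$$

Since $Knq\delta\le mKq/12$, we conclude that

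$$
\alpha\ge\frac{mKq}{12(1+e)}\ge\frac1{90}\min\left\{1,\frac{mK\log(eM)}{n\varepsilon}\right\}.\tag{13}
$$

**The two models.** For (i), take $M=1$ and $K=D-1$.

For (ii), take $K=\lfloor(D-1)/3\rfloor\ge D/6$ and $M=\lfloor(|\mathbb T|-1)/K\rfloor\ge|\mathbb T|/D$. Label any leftover points $(K,M+1),(K,M+2),\dots$. Let $V$ consist of the functions that are arbitrary at $0$ and quadratic in $j$ on each block $k$. This space contains the constants and has dimension at most $3K+1\le D$.

Give log-weight $0$ to the point $0$ and log-weight $\log q-t(j-z_k)^2$ to $(k,j)$. As $t\to\infty$, the normalized weights converge to $f_z$. Hence every $f_z$ lies in $\mathcal M_{\log}(V)$, and (13) proves (ii). □

## References

Aitchison J, Aitken CGG (1976) Multivariate binary discrimination by the kernel method. Biometrika 63:413–420

Baraud Y, Birgé L (2018) Rho-estimators revisited: general theory and applications. Ann Stat 46:3767–3804

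Barber RF, Janson L (2022) Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. Ann Stat 50:2514–2544

Bun M, Kamath G, Steinke T, Wu ZS (2019) Private hypothesis selection. Adv Neural Inf Process Syst 32

Cheu A, Nayak D (2024) Differentially private multi-sampling from distributions. arXiv:2412.10512

Csiszár I (1984) Sanov property, generalized I-projection and a conditional limit theorem. Ann Probab 12:768–793

Dudley RM (1978) Central limit theorems for empirical measures. Ann Probab 6:899–929

Dwork C, McSherry F, Nissim K, Smith A (2006) Calibrating noise to sensitivity in private data analysis. In: Theory of Cryptography, pp 265–284

Efron B, Tibshirani R (1996) Using specially designed exponential families for density estimation. Ann Stat 24:2431–2461

Firth D (1993) Bias reduction of maximum likelihood estimates. Biometrika 80:27–38

Ghazi B, Hu X, Kumar R, Manurangsi P (2023) On differentially private sampling from Gaussian and product distributions. Adv Neural Inf Process Syst 36

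Han Y, Jiao J, Weissman T (2015) Minimax estimation of discrete distributions under $\ell_1$ loss. IEEE Trans Inf Theory 61:6343–6354

Harfouche L, Adjabi S, Zougab N, Funke B (2018) Multiplicative bias correction for discrete kernels. Stat Methods Appl 27:253–276

Hayashi M, Tan VYF (2018) Minimum rates of approximate sufficient statistics. IEEE Trans Inf Theory 64:875–888

Husain H, Cranko Z, Nock R (2018) Integral privacy for sampling. arXiv:1806.04819

Jones MC, Linton O, Nielsen JP (1995) A simple bias reduction method for density estimation. Biometrika 82:327–338

Kasiviswanathan SP, Lee HK, Nissim K, Raskhodnikova S, Smith A (2011) What can we learn privately? SIAM J Comput 40:793–826

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. Can J Math 12:363–366

Kokonendji CC, Senga Kiessé T (2011) Discrete associated kernels method and extensions. Stat Methodol 8:497–516

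McSherry F, Talwar K (2007) Mechanism design via differential privacy. In: Proceedings of FOCS, pp 94–103

Raskhodnikova S, Sivakumar S, Smith A, Swanberg M (2021) Differentially private sampling from distributions. Adv Neural Inf Process Syst 34

Suresh AT (2021) Robust hypothesis testing and distribution estimation in Hellinger distance. In: Proceedings of AISTATS

Terrell GR, Scott DW (1980) On improving convergence rates for nonnegative kernel density estimators. Ann Stat 8:1160–1163

Zare Moayedi R, Yassaee MH, Ebrahimi JB (2026) Optimal private Gaussian multi-sampling. arXiv:2611.30146
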